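# Tight Convergence Rates for Cache-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cache-enabled federated learning, some clients begin local training from an older global model. This shortens each iteration but may increase the number of iterations. For their algorithm *CacheFL*, Liu et al. (MobiHoc 2023) proved an iteration bound proportional to $1+d_{\rm cache}$, where $d_{\rm cache}$ is the fraction of data held by caching clients. They assume smooth convex losses, bounded gradients, and caches that are one iteration old.

We drop the bounded-gradient assumption, allow arbitrary fixed cache ages, and prove upper and lower bounds that match up to universal constants. The rate is governed by the renewal sequence of the age distribution, and the mean age alone does not determine it. We also find the exact leading constant of the worst-case error. For the original algorithm with noisy gradients, the true high-accuracy penalty in iterations is $1$ for every $d_{\rm cache}<1$, and $2$ for $d_{\rm cache}=1$. This yields a caching strategy that is asymptotically optimal in worst-case wall-clock time.

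**CCS CONCEPTS:** Computing methodologies → Machine learning; Distributed algorithms.

**KEYWORDS:** Federated learning, caching, staleness, lower bounds, renewal theory

## 1 INTRODUCTION

Federated learning (FL) trains one model on data that remain with many clients [10]. In each iteration, the clients improve a copy of the global model by stochastic gradient descent (SGD), and a server averages the results. An iteration therefore lasts as long as its slowest client takes.

Liu, Su, Joe-Wong, Ioannidis, Yeh and Siew [8] proposed letting slow clients start from a cached global model, so that communication overlaps with computation. Their main theorem bounds the error of the resulting algorithm, CacheFL, for smooth convex losses. In their bound, caching multiplies the squared initial distance to the optimum by $1+d_{\rm cache}$. They choose the caching clients by treating this factor as the increase in the number of iterations.

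An upper bound cannot tell us whether this price is really paid. It also leaves open what happens with older caches, which arise in deeper pipelines or on links with long latency. We answer both questions in the worst case.

**Contributions.**

- We *determine the worst-case error of CacheFL up to universal constants* for every fixed assignment of cache ages (Theorem 1). The result needs no gradient bound and covers the whole range of learning rates in [8], whenever the bound is below the trivial error level. The lower bound on the heterogeneity term assumes that no client holds more than two thirds of the data.
- We show that *the shape of the age distribution matters*. Three distributions with essentially the same mean give noise terms with exponents $1/2$, $3/5$ and $2/3$ (Corollary 1).
- We compute *the exact leading constant* of the error (Theorem 2). The caches affect it only through a greatest common divisor.
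- We derive *an asymptotically optimal caching strategy* (Theorem 3). At high accuracy, the strategy of [8] can be slower by a factor arbitrarily close to two.

The main technical difficulty is that global models from different iterations may mix very slowly, or never. Our analysis makes no mixing assumption, and its constants do not depend on the largest age.

**Organization.** Section 2 reviews earlier work and Section 3 describes the model. Section 4 gives the convergence results, which Section 5 applies to training time. Section 6 concludes. The appendices contain the full proofs of the lemmas and the corollary.

## 2 RELATED WORK

**Heterogeneous data without staleness.** Convex FedAvg has been analyzed under gradient dissimilarity bounded at the optimum [6, 14] or everywhere [17]. The sharpest bounds we know are those proved and collected by Patel et al. [15]. Without caches, our upper bound recovers the better of their two rates for uniformly bounded dissimilarity, and our Lemma 2 extends one of them to arbitrary ages. Our lower bounds use the asymmetric quadratic of Woodworth et al. [18] and Glasgow et al. [4], and the Huber example of Drori and Teboulle [2]. None of these works treats stale initialization.

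**Stale gradients and stale models.** When stale *gradients* are added to a current model, delays are known to leave the leading stochastic term unchanged [1, 11]. Maziane et al. [9] obtain a similar conclusion for a delay-corrected merge rule with homogeneous non-convex losses. CacheFL instead averages stale *models*, which discards some recent progress. Such averaging appears in FedAsync [19], and it is known to allow delay-independent learning rates [12]. In the stochastic convex bounds of [8] and [5], staleness multiplies the leading noise term. We know of no earlier matching lower bound for CacheFL.

**Related techniques.** Vogels et al. [16] measure a gossip graph by how much it reduces the variance of a discounted random walk. Our function $q$ plays the same role for mixing across time. Periodically restarting a virtual sequence is an idea of Koloskova et al. [7], and shifting iterates by the gradients at the optimum follows Mishchenko et al. [13]. Our restarts are timed by a renewal process, and a renewal identity bounds their cost.

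## 3 CACHE-ENABLED LEARNING SYSTEMS

### 3.1 Federated Learning Problem

Each client $k$ in a finite set $\mathcal K$ has a loss $F_k$ and a data fraction $d_k>0$, with $\sum_kd_k=1$. The goal is to minimize
$$F(w)=\sum_kd_kF_k(w)$$
over a Euclidean space. We write $d_{\rm sq}=\sum_kd_k^2$.

### 3.2 Cache-enabled system design

Client $k$ has a fixed integer *lag* $a_k\ge1$: its contribution to the global model $w^t$ is computed from $w^{t-a_k}$. A client without a cache has lag $1$. The systems of [8] have lag $1$ on a set $\mathcal K_{\rm server}$ and lag $2$ on its complement $\mathcal K_{\rm cache}$, whose weight is $d_{\rm cache}$.

Define the mean lag, the tail weights, and the truncated mean lag by
$$m=\sum_kd_ka_k,\qquad p_n=\sum_{k:\,a_k>n}d_k,\qquad m_N=\sum_kd_k\min\{a_k,N\}=\sum_{n=0}^{N-1}p_n .$$
In [8], $m=1+d_{\rm cache}$.

### 3.3 CacheFL algorithm

Set $w^t=w^0$ for $t\le0$. Iteration $t\ge1$ consists of $\tau$ local steps with learning rate $\eta$ and stochastic gradients $g_k^{t,j}$, followed by aggregation:
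$$w_k^{t,0}=w^{t-a_k},\qquad w_k^{t,j+1}=w_k^{t,j}-\eta g_k^{t,j}\quad(0\le j<\tau),\qquad w^t=\sum_kd_kw_k^{t,\tau}. \tag{1}$$
A bar denotes a weighted average over clients, as in $\bar w^{t,j}=\sum_kd_kw_k^{t,j}$. We study the same output as [8, Theorem 1]:
$$\hat w=\frac1{\tau T}\sum_{t=1}^T\sum_{j=1}^{\tau}\bar w^{t,j}.$$

## 4 CONVERGENCE ANALYSIS OF CACHEFL

### 4.1 Assumptions

All clients participate in all iterations, and $0<\eta\le1/(4L)$. We assume the following.

(i) Each $F_k$ is convex and $L$-smooth. The function $F$ attains its minimum $F^*$ at a point $w^*$ with $\|w^0-w^*\|\le D$, where $D>0$.

(ii) We have $g_k^{t,j}=\nabla F_k(w_k^{t,j})+\xi_k^{t,j}$. Given all steps before $(t,j)$, the noises $\xi_k^{t,j}$ are independent across clients, with mean zero and second moment at most $\sigma^2$.

(iii) For all $w$, $\sum_kd_k\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2$.

These are the assumptions of [8] without its gradient bound $\mathbb E\|g_k^{t,j}\|^2\le G^2$.

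Fix the weights, the lags, and $\tau,L,D,\sigma,\zeta$. Let $\mathrm{Err}(T,\eta)$ be the supremum of $\mathbb EF(\hat w)-F^*$ over all instances satisfying (i)–(iii), in any dimension. A worst instance may depend on $T$ and $\eta$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. We abbreviate
$$\gamma=\eta\tau,\qquad s^2=\frac{d_{\rm sq}\sigma^2}{\tau},\qquad R=\frac{T}{m_T}.$$

### 4.2 Theoretical Results

**The renewal sequence.** Without gradients, a unit change in $w^t$ would change $w^{t+n}$ by $u_n$, where
$$u_n=0\ \ (n<0),\qquad u_0=1,\qquad u_n=\sum_kd_ku_{n-a_k}\ \ (n\ge1).$$
Equivalently, $u_n$ is the probability that a random walk from $0$ visits $n$, if each step equals $a_k$ with probability $d_k$. Put
$$U(N)=\sum_{n<N}u_n,\qquad Q(N)=\sum_{n<N}u_n^2 .$$
Conditioning on the last point visited below $N$ gives
$$\sum_{n<N}u_n\,p_{N-1-n}=1. \tag{2}$$
Summing (2) gives $\sum_{n<N}u_nm_{N-n}=N$. Applying this at $N$ and at $2N$ yields Erickson's inequality [3]:
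$$N/m_N\le U(N)\le 2N/m_N. \tag{3}$$

For $h\ge1$, let $N(h)$ be the least $N$ with $U(N)\ge h$, and define
$$q(h)=Q(N(h)).$$
This is the expected number of points shared by two independent walks, in a window where each visits about $h$ points. From $u_n\le1$, the inequality $Q(N)\ge U(N)^2/N$, and (3), we get
$$h\le U(N(h))\le2h,\qquad \max\{1,h/m\}\le q(h)\le2h. \tag{4}$$

Our first bound is useful when $L\gamma\le1$. It needs heterogeneity only at the optimum.

**Lemma 1.** *Assume (i) and (ii), and let $\zeta_*^2=\sum_kd_k\|\nabla F_k(w^*)\|^2$. For every integer $N\ge1$,*
$$\mathbb EF(\hat w)-F^*\le(1+2L\gamma)^2\Big(\sqrt{A_N}+4\sqrt{LM_N}\Big)^2,$$
*where*
$$A_N=\frac{D^2}{2\gamma R}+\frac{\gamma s^2m_NQ(N)}{2N},\qquad M_N=\gamma^2s^2Q(N)+\eta^2(\tau-1)^2\zeta_*^2+\eta^2(\tau-1)\sigma^2 .$$

*Proof Sketch.* Within each block of $N$ iterations, we subtract the linear response to the noise from the iterates. Identity (2) controls the cost of restoring it in later blocks. The full proof is in Appendix A.1. □

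The second bound covers larger learning rates.

**Lemma 2.** *Under (i)–(iii), $\ \mathbb EF(\hat w)-F^*\le D^2/(\gamma R)+9\gamma\zeta^2+9\eta\sigma^2$.*

*Proof Sketch.* We group local runs by the model from which they start. Each group then drifts as one iteration of FedAvg does. The full proof is in Appendix A.2. □

To combine the two ranges, define $\ell=\min\{L,1/\gamma\}$ and $h=1/(\ell\gamma)\ge1$, and set
$$M=\gamma^2s^2q(h)+\eta^2(\tau-1)^2\zeta^2+\eta^2(\tau-1)\sigma^2,\qquad \Psi(\eta)=\frac{D^2}{\gamma R}+\ell M. \tag{5}$$
Both parts of $\Psi$ are necessary.

**Lemma 3.** *(a) We always have $\mathrm{Err}(T,\eta)\ge\frac{D^2}8\min\{L,\frac1{4\gamma R}\}$.*

*(b) Suppose that $\max_kd_k\le2/3$ or $\zeta=0$. If $h=1$ or $T\ge6N(h)$, then $\mathrm{Err}(T,\eta)\gtrsim\ell M$.*

*Proof Sketch.* Part (a) uses a flat quadratic. In part (b), an asymmetric quadratic turns fluctuations of size $\sqrt M$ into a bias of the same order, which averaging cannot remove. The full proof is in Appendix B.1. □

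These lemmas give the main result.

**Theorem 1.** *For all weights and lags, all $\tau,T\ge1$, and all $0<\eta\le1/(4L)$,*
$$\mathrm{Err}(T,\eta)\lesssim\Psi(\eta).$$
*If $\max_kd_k\le2/3$ or $\zeta=0$, then also*
$$\mathrm{Err}(T,\eta)\gtrsim\min\{LD^2,\Psi(\eta)\}.$$

*Proof.* Let $N=N(h)$. If $L\gamma\le1$, then (3) and (4) give $m_N/(2N)\le1/U(N)\le L\gamma$. Since $\zeta_*\le\zeta$, both $A_N$ and $LM_N$ are at most $\Psi$, and Lemma 1 gives the upper bound. If $L\gamma>1$, then $\tau>4$, so $\ell M\gtrsim\gamma\zeta^2+\eta\sigma^2$. Lemma 2 then gives the upper bound.

If $h=1$ or $T\ge6N$, the lower bound follows from the two parts of Lemma 3. Otherwise $h=1/(L\gamma)$, and by (3) and (4),
$$R\le U(T)\le U(6N)\le 12N/m_N\le12U(N)\le24/(L\gamma).$$
Lemma 3(a) now gives $\mathrm{Err}\gtrsim LD^2$. □

The initial model has error at most $LD^2/2$, so the bounds match whenever the guarantee is nontrivial. In particular, let $\Psi^*=\inf_{\eta\le1/(4L)}\Psi(\eta)$. Under the condition for the lower bound, $\inf_\eta\mathrm{Err}\asymp\Psi^*$ whenever $\Psi^*\le LD^2$.

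To evaluate $\Psi^*$, put $\kappa^2=\zeta^2+\sigma^2/\tau$ if $\tau\ge2$, and $\kappa=0$ if $\tau=1$. Let
$$\Phi(R)=\frac{LD^2}{\tau R}+\min\Big\{\frac{\kappa D}{\sqrt R},\ \frac{(L\kappa^2D^4)^{1/3}}{R^{2/3}}\Big\}.$$

**Corollary 1.** *For the lag distributions below, $\Psi^*\asymp\Phi(R)+sD/\sqrt T+E$. In the first row $R\asymp T$. In the other rows $a\ge1$ is an integer and $T\ge2a$, so that $R\asymp T/a$.*

| Distribution of data over lags | Order of $q(h)$ | $E$ |
|---|---|---|
| Any distribution on $\{1,2\}$, as in [8] | $h$ | $0$ |
| All at lag $a$ | $h$ | $sD/\sqrt R$ |
| Half at $a$, half at $a+1$ | $\sqrt h+h/a$ | $\min\{sD/\sqrt R,\ (Ls^4D^6)^{1/5}/R^{3/5}\}$ |
| Uniform on $\{1,\dots,2a-1\}$ | $1+h/a$ | $\min\{sD/\sqrt R,\ (Ls^2D^4)^{1/3}/R^{2/3}\}$ |

The proof is in Appendix C.

**Discussion.** With $\Delta=\sqrt{1+d_{\rm cache}}\,D$, the bound stated in [8, Theorem 1] is
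$$\frac{2s\Delta}{\sqrt T}+O\Big(\frac{L\Delta^2}{\tau T}+\frac{(L\zeta^2\Delta^4)^{1/3}}{\tau^{1/3}T^{2/3}}+\frac{(LG^2\Delta^4)^{1/3}}{T^{2/3}}\Big). \tag{6}$$
If the gradient bound holds everywhere, one may take $\sigma,\zeta\le G$. The first row of the table is then never worse than (6), up to a constant. It can be much better: for $\zeta=0$ it tends to zero as $\tau\to\infty$, while the last term of (6) does not.

The other three rows have essentially the same mean lag. For large $a$, equal lags cost a factor $\sqrt a$ in the noise term at every horizon. Making half of the caches one iteration *older* removes this cost once $T\gtrsim a^6(LD/s)^2$. Spreading the lags uniformly removes it once $T\gtrsim a^4(LD/s)^2$.

**The exact leading constant.** Universal constants cannot detect the factor $1+d_{\rm cache}$, so we now sharpen the lower bound. Let $\nu=\gcd\{a_k:k\in\mathcal K\}$.

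If $\nu=1$, the rational function $\sum_nu_nz^n=1/(1-\sum_kd_kz^{a_k})$ has only one pole in the closed unit disk. It is at $z=1$, with principal part $1/(m(1-z))$. Hence $u_n\to1/m$ geometrically. For general $\nu$, applying this to the lags $a_k/\nu$ gives
$$U(N)/N\to1/m,\qquad Q(N)/N\to\nu/m^2. \tag{7}$$

**Lemma 4.** *Fix all parameters except $T$ and $\eta$, with $\sigma>0$. Let $T\to\infty$ along a sequence on which $\gamma\sqrt T$ stays between two positive constants. Then*
$$\mathrm{Err}(T,\eta)\ge(1-o(1))\Big(\frac{mD^2}{2\gamma T}+\frac{\nu\gamma s^2}{2m}\Big).$$

*Proof Sketch.* One coordinate carries a Huber function and gives the first term. The other carries a very asymmetric Huber function, on which the noise produces the second term. The full proof is in Appendix B.2. □

**Theorem 2.** *For all fixed weights, lags, $\tau,L,D,\zeta$ and $\sigma>0$,*
$$\lim_{T\to\infty}\sqrt T\inf_{\eta\le1/(4L)}\mathrm{Err}(T,\eta)=sD\sqrt\nu=\sigma D\sqrt{\frac{\nu\,d_{\rm sq}}{\tau}} .$$
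*The learning rate given by $\gamma=mD/(s\sqrt{\nu T})$ attains this limit.*

*Proof.* Apply Lemma 1 with this $\gamma$ and $N=\lceil T^{1/4}\rceil$. By (7), $A_N=(1+o(1))sD\sqrt{\nu/T}$. Also $M_N=O(T^{-3/4})$ and $L\gamma\to0$. This proves the upper bound.

Conversely, take any sequence of pairs $(T,\eta)$ with $T\to\infty$ on which $\sqrt T\,\mathrm{Err}$ is bounded. Theorem 1, applied to the subclass with $\zeta=0$, and (4) show that $D^2/(\gamma R)+\gamma s^2/m=O(T^{-1/2})$. So $\gamma\sqrt T$ stays between two positive constants. Lemma 4 and the AM–GM inequality give $\mathrm{Err}\ge(1-o(1))sD\sqrt{\nu/T}$. □

In the setting of [8], the coefficient $2\sqrt{1+d_{\rm cache}}$ of $sD/\sqrt T$ in (6) thus becomes $1$ for $d_{\rm cache}<1$, and $\sqrt2$ for $d_{\rm cache}=1$. Neither value can be lowered. The second case agrees with the observation in [8] that odd and even iterations decouple when every client caches.

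## 5 OPTIMIZING OVERALL TRAINING TIME

We return to lags in $\{1,2\}$ and use the deterministic timing model of [8]. Client $k$ needs time $\mathcal T_k$ per iteration without a cache, and $\mathcal T_k'$ with one. In every design of [8], a cache lets two parts of the client's work run in parallel, so
$$\mathcal T_k/2\le\mathcal T'_k\le\mathcal T_k. \tag{8}$$
The duration $\mathcal T$ of an iteration is the largest client time. Let $T(\epsilon)$ be the least $T$ with $\inf_\eta\mathrm{Err}(T,\eta)\le\epsilon$, and let $\mathrm{TIME}(\epsilon)=\mathcal T\cdot T(\epsilon)$.

**Theorem 3.** *Let $\sigma>0$, and let $k_0$ minimize $\mathcal T_k$. The partition $\mathcal K_{\rm server}=\{k_0\}$ minimizes $\lim_{\epsilon\to0}\epsilon^2\,\mathrm{TIME}(\epsilon)$ over all partitions. The minimum is $s^2D^2\mathcal T^*$, where $\mathcal T^*=\max\{\min_k\mathcal T_k,\ \max_k\mathcal T'_k\}$.*

*Proof.* Lemma 3(a) shows that $T(\epsilon)\to\infty$. By Theorem 2, the limit is therefore $\nu\mathcal Ts^2D^2$. If $\mathcal K_{\rm server}\ne\emptyset$, then $\nu=1$ and $\mathcal T\ge\mathcal T^*$, with equality for $\mathcal K_{\rm server}=\{k_0\}$. If $\mathcal K_{\rm server}=\emptyset$, then (8) gives $\nu\mathcal T=2\max_k\mathcal T'_k\ge\max_k\mathcal T_k\ge\mathcal T^*$. □

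The strategy of [8] minimizes $(1+d_{\rm cache})\mathcal T$ instead. Suppose one client has weight $\delta<1/2$ and $\mathcal T_k=1$, and all others have $\mathcal T_k=2-2\delta$ and $\mathcal T'_k=1$. Caching all the slow clients gives that objective a value of at least $2-\delta$, and caching only some of them saves no time. That strategy therefore uses no cache. At high accuracy it takes $2-2\delta$ times as long as the partition of Theorem 3.

## 6 CONCLUSION

We determined the worst-case convergence rate of CacheFL for arbitrary fixed lags, together with its exact leading constant. Staleness slows deterministic progress by the truncated mean lag, while its effect on noise depends on the whole renewal sequence.

Our results concern convex losses, full participation and a constant learning rate. The strategy in Theorem 3 is optimal in the high-accuracy limit, and we have not tested it experimentally. Tight rates for time-varying lags and for partial participation are left for future work.

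## A UPPER BOUNDS

Translate so that $w^*=0$. We call the local steps of client $k$ in iteration $t$ the *run* $(t,k)$, and give it weight $d_k$.

### A.1 Proof of Lemma 1

Write $U=U(N)$ and $Q=Q(N)$. Define
$$b_k=\nabla F_k(0),\qquad B_k(w)=F_k(w)-F_k(0)-\langle b_k,w\rangle,\qquad G_k^{t,j}=\nabla B_k(w_k^{t,j}).$$
Then $\sum_kd_kb_k=0$ and $\sum_kd_kB_k=F-F^*$. Each $B_k$ is convex and $L$-smooth, with minimum $B_k(0)=0$. Therefore
$$\langle\nabla B_k(w),w\rangle\ge B_k(w)+\frac{\|\nabla B_k(w)\|^2}{2L},\qquad \sqrt{B_k(w')}\le\sqrt{B_k(w)}+\sqrt{L/2}\,\|w'-w\|. \tag{9}$$
The first inequality is the standard one for smooth convex functions. The second follows from smoothness and $\|\nabla B_k\|^2\le2LB_k$.

**Step 1: splitting the iterates.** Divide $\{1,\dots,T\}$ into consecutive blocks of length $N$, the last possibly shorter. Set $e_k^{t,0}=e^{t-a_k}$ if $t-a_k$ lies in the block of $t$, and $e_k^{t,0}=0$ otherwise. Continue by
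$$e_k^{t,j+1}=e_k^{t,j}-\eta(b_k+\xi_k^{t,j}),\qquad e^t=\sum_kd_ke_k^{t,\tau}.$$
Let $y_k^{t,j}=w_k^{t,j}-e_k^{t,j}$ and $y^t=w^t-e^t$. Then $y_k^{t,j+1}=y_k^{t,j}-\eta G_k^{t,j}$.

If the block of $t$ begins at $t_0+1$, solving these linear recursions gives
$$e^t=-\eta\sum_{r=t_0+1}^tu_{t-r}\sum_{j<\tau}\bar\xi^{r,j},\qquad y^t=z^t-\eta\sum_{r=t_0+1}^tu_{t-r}\sum_{j<\tau}\bar G^{r,j}, \tag{10}$$
where $z^t$ depends only on $w^0,\dots,w^{t_0}$. By (ii), we have $\mathbb Ee^t=0$, $\mathbb E\langle e^t,z^t\rangle=0$ and $\mathbb E\|e^t\|^2\le\gamma^2s^2Q$.

The three terms in $e_k^{t,j}=e_k^{t,0}-j\eta b_k-\eta\sum_{i<j}\xi_k^{t,i}$ are orthogonal in expectation. Hence
$$\sum_kd_k\mathbb E\|e_k^{t,j}\|^2\le M_N\qquad(0\le j<\tau). \tag{11}$$

We will use the averages
$$H_t=\frac1\tau\sum_{k}\sum_{j<\tau}d_k\mathbb E\|G_k^{t,j}\|^2,\qquad H=\frac1T\sum_tH_t,$$
$$B=\frac1{\tau T}\sum_{t,k}\sum_{j<\tau}d_k\mathbb EB_k(w_k^{t,j}),\qquad J=\frac1T\sum_{t,k}d_k\mathbb E\|y_k^{t,\tau}-y^t\|^2 .$$

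**Step 2: the cost of restarting.** Put $\delta_t=\mathbb E\|w^t\|^2-\mathbb E\|y^t\|^2$. Then
$$\delta_t=\mathbb E\|e^t\|^2+2\mathbb E\langle e^t,y^t-z^t\rangle .$$
By (10) and Cauchy–Schwarz, $\mathbb E\|y^t-z^t\|^2\le\gamma^2U\sum_{r=t_0+1}^tu_{t-r}H_r$. Young's inequality with parameter $4L\gamma U$ gives
$$\delta_t\le(1+4L\gamma U)\gamma^2s^2Q+\frac\gamma{4L}\sum_{r=t_0+1}^tu_{t-r}H_r .$$

Let $f_t$ be the total weight of the clients for which $t+a_k$ lies in a later block. It vanishes in the last block, and $f_t\le p_{t_1-t}$ if the block of $t$ ends at $t_1$. Thus $\sum_tf_t\le m_NT/N$. Moreover, (2) gives $\sum_{t=r}^{t_1}u_{t-r}f_t\le1$ for every $r$ in that block. Using $Um_N/N\le2$, we obtain
$$\frac1{2\gamma T}\sum_tf_t\delta_t\le\frac{\gamma s^2m_NQ}{2N}+4LM_N+\frac H{8L}. \tag{12}$$

**Step 3: telescoping.** Use (9), the bound $\eta\le1/(4L)$, and $\langle G,e\rangle\le\|G\|^2/(8L)+2L\|e\|^2$. They give
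$$\|y_k^{t,j+1}\|^2\le\|y_k^{t,j}\|^2-2\eta\Big(B_k(w_k^{t,j})+\frac{\|G_k^{t,j}\|^2}{4L}-2L\|e_k^{t,j}\|^2\Big). \tag{13}$$

The runs with $a_k\ge t$ have $y_k^{t,0}=w^0$, and their total weight is $m_T$. Every other run has $r=t-a_k\ge1$. It has $y_k^{t,0}=y^r$ if $r$ is in the block of $t$, and $y_k^{t,0}=w^r$ otherwise. The runs with a given $r$ have total weight at most one. Therefore
$$\sum_{t,k}d_k\mathbb E\|y_k^{t,0}\|^2\le m_TD^2+\sum_t\mathbb E\|y^t\|^2+\sum_tf_t\delta_t .$$
At the ends of the runs, $\sum_{t,k}d_k\mathbb E\|y_k^{t,\tau}\|^2=\sum_t\mathbb E\|y^t\|^2+TJ$.

Sum (13) with weights $d_k$, divide by $2\gamma T$, and apply (11) and (12). The result is
$$B+\frac J{2\gamma}+\frac H{8L}\le A_N+6LM_N. \tag{14}$$

**Step 4: the output.** For $j<\tau$,
$$w_k^{t,j}-\bar w^{t,j+1}=\big(y_k^{t,\tau}-y^t\big)+\eta\Big(G_k^{t,j}+\sum_{i=j+1}^{\tau-1}(G_k^{t,i}-\bar G^{t,i})\Big)+\big(e_k^{t,j}-\bar e^{t,j}+\eta\bar\xi^{t,j}\big).$$
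Take root mean squares over the noise, uniform $t$ and $j$, and $k$ drawn with probability $d_k$. Centering does not increase a second moment. So the three terms have sizes at most $\sqrt J$, $\gamma\sqrt H$, and $(M_N+\eta^2d_{\rm sq}\sigma^2)^{1/2}\le\sqrt{2M_N}$.

Convexity of $F$, (9) and Minkowski's inequality now give
$$\sqrt{\mathbb EF(\hat w)-F^*}\le\sqrt B+\sqrt{L/2}\,\big(\sqrt J+\gamma\sqrt H\big)+\sqrt{LM_N}.$$
By Cauchy–Schwarz and (14), the right side is at most
$$\sqrt{1+L\gamma+4L^2\gamma^2}\,\sqrt{A_N+6LM_N}+\sqrt{LM_N}\le(1+2L\gamma)\big(\sqrt{A_N}+4\sqrt{LM_N}\big).\qquad\square$$

### A.2 Proof of Lemma 2

Let $\omega=\gamma\zeta+\eta\sigma\sqrt\tau$. For a set $S$ of clients and points $y_k$, write $d_S=\sum_{k\in S}d_k$ and $\bar y_S=\sum_{k\in S}d_ky_k/d_S$. Empty sets contribute zero below. We first prove three estimates.

**One step.** Let $y'=y-\eta(\nabla F_k(y)+\xi)$ be a local step, and condition on the past. Convexity and smoothness give, respectively,
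$$\mathbb E\|y'\|^2\le\|y\|^2-2\eta(F_k(y)-F_k(0))+\eta^2\|\nabla F_k(y)\|^2+\eta^2\sigma^2,$$
$$\mathbb EF_k(y')\le F_k(y)-\tfrac\eta2\|\nabla F_k(y)\|^2+\tfrac L2\eta^2\sigma^2 .$$
Adding $2\eta$ times the second inequality to the first yields
$$\mathbb E\|y'\|^2+2\eta\,\mathbb E[F_k(y')-F_k(0)]\le\|y\|^2+\tfrac54\eta^2\sigma^2. \tag{15}$$

**From local to global losses.** For any point $z$,
$$\sum_{k\in S}d_k\big(F_k(y_k)-F_k(z)\big)\ge d_S\big(F(\bar y_S)-F(z)\big)-\sqrt2\,\zeta\Big(\sum_{k\in S}d_k\|y_k-z\|^2\Big)^{1/2}. \tag{16}$$
To see this, let $V=\sum_{k\in S}d_k\|y_k-\bar y_S\|^2$. Since $\sum_{k\in S}d_k(y_k-\bar y_S)=0$, convexity and (iii) give
$$\sum_{k\in S}d_k\big(F_k(y_k)-F_k(\bar y_S)\big)\ge\sum_{k\in S}d_k\langle\nabla F_k(\bar y_S)-\nabla F(\bar y_S),\,y_k-\bar y_S\rangle\ge-\zeta\sqrt V.$$
By (iii), the function $\sum_{k\in S}d_k(F_k-F)$ is $\zeta\sqrt{d_S}$-Lipschitz. Comparing its values at $\bar y_S$ and $z$, and using $V+d_S\|\bar y_S-z\|^2=\sum_{k\in S}d_k\|y_k-z\|^2$, proves (16).

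**Drift.** Let $y_k^j$, for $k\in S$, be runs that start from a common model. Let $z^{j+1}=z^j-\eta\nabla F(z^j)$, where $z^0$ is determined before these runs begin. Put $\Lambda_j^2=\sum_{k\in S}d_k\mathbb E\|y_k^j-z^j\|^2$.

The maps $I-\eta\nabla F_k$ are nonexpansive. Using (iii) at the point $z^j$ therefore gives $\Lambda_{j+1}^2\le(\Lambda_j+\eta\zeta)^2+\eta^2\sigma^2$. By induction,
$$\Lambda_j\le\Lambda_0+j\eta\zeta+\eta\sigma\sqrt j\le\Lambda_0+\omega. \tag{17}$$

**Runs from $w^r$, for $1\le r\le T$.** Let $S=\{k:r+a_k\le T\}$. For the analysis, continue the algorithm beyond iteration $T$, and set $y_k^j=w_k^{r+a_k,j}$ for all clients. Take $z^0=w^r$.

Add (16) for $S$ and for its complement, with $z=z^j$. Use $F\ge F^*$ on the complement, and apply (17) to all clients. This gives
$$\sum_kd_k\mathbb E[F_k(y_k^j)-F_k(0)]\ge d_S\,\mathbb E[F(\bar y_S^j)-F^*]-2\zeta\omega .$$
Sum (15) over all clients and steps, and discard the final squared norms outside $S$. Since $\frac54\eta^2\tau\sigma^2+4\gamma\zeta\omega\le4\omega^2$, we obtain
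$$\sum_{k\in S}d_k\mathbb E\|y_k^\tau\|^2+2\eta d_S\sum_{j=1}^\tau\mathbb E[F(\bar y_S^j)-F^*]\le\mathbb E\|w^r\|^2+4\omega^2. \tag{18}$$

**Runs from $w^0$.** For $1\le t\le T$, let $S=\{k:a_k\ge t\}$ and $y_k^j=w_k^{t,j}$. Take $z^j=0$, so that $\Lambda_0\le\sqrt{d_S}D$. By (15)–(17), the left side of (18) for this group is at most
$$d_SD^2+\tfrac54\eta^2\tau\sigma^2+2\sqrt2\,\gamma\zeta\big(\sqrt{d_S}D+\omega\big)\le2d_SD^2+5\omega^2 .$$
The weights $d_S$ of these $T$ groups sum to $m_T$.

**Summation.** The $2T$ groups partition the runs of iterations $1,\dots,T$. Add their inequalities. The terms $\mathbb E\|w^r\|^2$ are absorbed by the left side, because $\|w^t\|^2\le\sum_kd_k\|w_k^{t,\tau}\|^2$. Jensen's inequality then gives
$$2\gamma T\,\big(\mathbb EF(\hat w)-F^*\big)\le2m_TD^2+9T\omega^2 .$$
The lemma follows from $\omega^2\le2\gamma(\gamma\zeta^2+\eta\sigma^2)$. □

## B LOWER BOUNDS

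### B.1 Proof of Lemma 3

**Part (a).** On the real line, take $F_k(w)=\mu w^2/2$ with $\mu=\min\{L,1/(4\gamma R)\}$. Use exact gradients and $w^0=D$. All iterates stay in $[0,D]$, and a run lowers its iterate by at most $\mu\gamma D$.

By (1) and induction, $D-\bar w^{t,j}\le\mu\gamma D\,U(t)$. By (3), this is at most $D/2$ for $t\le T$. Hence $F(\hat w)\ge\mu D^2/8$.

**Part (b).** Let $N=N(h)$ and $\mu=\ell/4$. On the real line, define
$$F(0)=0,\qquad F'(w)=\tfrac{3\mu}4w-\tfrac\mu4|w|,\qquad F_k(w)=F(w)-b_kw .$$
Start at $w^0=w^*=0$, and use independent $\mathcal N(0,\sigma^2)$ noises.

If $\zeta=0$, take $b_k=0$. Otherwise choose a set $S$ of weight $d_S\in[1/3,2/3]$. A single client of weight at least $1/3$ will do. If there is none, add clients until the weight first reaches $1/3$. Set
$$b_k=\zeta\sqrt{(1-d_S)/d_S}\quad(k\in S),\qquad b_k=-\zeta\sqrt{d_S/(1-d_S)}\quad(k\notin S).$$
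Then $\sum_kd_kb_k=0$ and $\sum_kd_kb_k^2=\zeta^2$, so (i)–(iii) hold. Also $\sum_{k\in S}d_kb_k\ge\sqrt2\,\zeta/3$.

*A damped renewal sequence.* Let $\rho=(1-\eta\mu)^\tau$. Then $1-\rho\le\mu\gamma=1/(4h)$, so $\rho\ge3/4$. Define $v_n=0$ for $n<0$, $v_0=1$, and $v_n=\rho\sum_kd_kv_{n-a_k}$ for $n\ge1$. We have $0\le v\le u$ and
$$(u-v)_n\le\sum_kd_k(u-v)_{n-a_k}+(1-\rho)u_n .$$
Hence $u-v\le(1-\rho)\,u*u$, where $*$ denotes convolution. By (4), $(1-\rho)U(N)\le1/2$. Young's convolution inequality on $\{0,\dots,N-1\}$, for the $1$-norm and the $2$-norm, therefore gives
$$\sum_{n<N}v_n\ge h/2,\qquad\sum_{n<N}v_n^2\ge q(h)/4. \tag{19}$$

*Fluctuations create bias.* The means satisfy
$$\mathbb Ew_k^{t,j+1}=\big(1-\tfrac34\eta\mu\big)\mathbb Ew_k^{t,j}+\eta b_k+\tfrac14\eta\mu\,\mathbb E|w_k^{t,j}|. \tag{20}$$
Put $X^{t,j}=\sum_kd_k\mathbb E|w_k^{t,j}|$. Averaging (20) over clients shows by induction that every $\mathbb E\bar w^{t,j}$ is nonnegative, and that
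$$\mathbb E\bar w^{t,j}\ge\rho\sum_kd_k\mathbb Ew^{t-a_k}+\frac{\rho\eta\mu}4\sum_{i<j}X^{t,i}.$$
Iterating this inequality gives
$$\mathbb E\bar w^{t,j}\ge\frac{\rho\eta\mu}4\sum_{n<t}v_n\sum_{i<j}X^{t-n,i}. \tag{21}$$

*The size of the fluctuations.* We claim that
$$X^{r,i}\gtrsim\eta\zeta i,\qquad X^{r,i}\gtrsim\eta\sigma\sqrt i,\qquad\text{and, if }h\ge2\text{ and }r\ge2N,\quad X^{r,i}\gtrsim\gamma s\sqrt{q(h)}. \tag{22}$$
The first bound holds because (20) gives $\mathbb Ew_k^{r,i}\ge\rho\,i\eta b_k$ for $k\in S$.

For the other two, we may assume $\sigma>0$. Suppose a function $\phi$ increases in each coordinate $l$ with slope at least $c_l\ge0$. For a standard Gaussian vector $Z$, we then have
$$\mathbb E|\phi(Z)|\ge\sqrt{2/\pi}\,\|c\|. \tag{23}$$
Indeed, for $c\ne0$, write $Z=Z^\perp+x\,c/\|c\|$, where $x$ is standard Gaussian and independent of $Z^\perp$. The values of $\phi$ at $x$ and $-x$ differ by at least $2|x|\|c\|$. Symmetry of $x$ gives (23).

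Apply (23) to $w_k^{r,i}$ as a function of all the variables $-\xi/\sigma$. Each map $w\mapsto w-\eta F_k'(w)$ has slope at least $1-\eta\mu$, so this function is nondecreasing in every variable. Its slope in each of the $i$ earlier variables of its own run is at least $\rho\eta\sigma$. This proves the second bound in (22).

Now suppose $h\ge2$, $r\ge2N$ and $a_k<N$. For $0\le n<N$, the slope in each of the $\tau$ variables of the run $(r-a_k-n,k')$ is at least $\rho^2\eta\sigma d_{k'}v_n$. By (19) and (23), $\mathbb E|w_k^{r,i}|\gtrsim\gamma s\sqrt{q(h)}$. By (2), $p_{N-1}\le1/U(N)\le1/2$, so the clients with $a_k<N$ have total weight at least $1/2$. This proves the third bound.

*Conclusion.* If $h<2$, then $L\gamma>1/2$ and so $\tau\ge3$. In this case $\gamma^2s^2q(h)\le6\eta^2(\tau-1)\sigma^2$, and the third bound in (22) is not needed.

Let $t>T/2$ and $j>\tau/2$. Then
$$\sum_{i<j}i\ge\frac{\tau(\tau-1)}8,\qquad\sum_{i<j}\sqrt i\ge\frac{\tau\sqrt{\tau-1}}8 .$$
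By hypothesis, either $h=N=1$, or $t-n>2N$ for all $n<N$. In both cases (22) gives $\sum_{i<j}X^{t-n,i}\gtrsim\tau\sqrt M$ for $0\le n<N$. By (19) and (21),
$$\mathbb E\bar w^{t,j}\gtrsim\mu\gamma h\sqrt M=\sqrt M/4 .$$
These pairs $(t,j)$ carry at least a quarter of the weight in $\hat w$, and all other terms have nonnegative mean. Hence $\mathbb E\hat w\gtrsim\sqrt M$. Finally,
$$\mathbb EF(\hat w)\ge F(\mathbb E\hat w)=\tfrac\mu4(\mathbb E\hat w)^2\gtrsim\ell M.\qquad\square$$

### B.2 Proof of Lemma 4

Fix $\alpha\in(0,1)$. In this proof, $O(\cdot)$ may depend on $\alpha$, on the fixed parameters, and on the bounds for $\gamma\sqrt T$. Set
$$c=\frac{mD}{\gamma T},\qquad\theta=\frac{\nu\gamma s^2}{2m},\qquad\lambda=\sqrt{\theta/L}.$$
Define convex functions $P$ and $f$ by $P(0)=f(0)=0$ and
$$P'(x)=\max\{-c,\min\{Lx,c\}\},\qquad f'(z)=\max\{-1,\min\{z,\alpha\}\}.$$
Give every client the $L$-smooth loss $P(x)+\theta f(y/\lambda)$, and start at $(x,y)=(D,0)$. The noises are independent, act only on $y$, and equal $\pm\sigma$ with equal probability. Write $\hat w=(\hat x,\hat y)$.

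**The first coordinate.** A run lowers $x$ by at most $c\gamma$. As in Lemma 3(a), $\bar x^{t,j}\ge D-c\gamma U(t)$. By (7), $\hat x\ge D/2-o(1)$. Since $P(x)\ge cx-c^2/(2L)$ and $c\to0$,
$$P(\hat x)\ge(1-o(1))\frac{mD^2}{2\gamma T}. \tag{24}$$

**The second coordinate.** We will show that
$$\alpha\,\mathbb E\hat y/\lambda\ge1-5\alpha-o(1). \tag{25}$$
The iterations in each residue class modulo $\nu$ form a separate copy of (1). That copy has lags $a_k/\nu$, length $T/\nu+O(1)$, and the same value of $\theta$. Since (25) is linear in the iterates, it suffices to prove it for $\nu=1$.

Let $Y_t$ be the second coordinate of $-\eta\sum_{j<\tau}\bar g^{t,j}$. Then $y^t=\sum_{r=1}^tu_{t-r}Y_r$. Define
$$z_t=\frac1{m\lambda}\sum_{r=1}^tY_r,\qquad\delta=\frac{L\gamma}m .$$
Note that $\delta\to0$, $\delta T\to\infty$ and $\eta/\lambda=O(\sqrt\delta)$.

Every local step has size $O(\eta)$, the lags are fixed, and $\sum_{n\ge0}|u_n-1/m|<\infty$. Hence $y_k^{t,j}/\lambda=z_{t-1}+O(\sqrt\delta)$, uniformly and almost surely. It follows that
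$$z_t-z_{t-1}=-\delta f'(z_{t-1})+\chi_t+O(\delta^{3/2}).$$
Here $\chi_t=O(\sqrt\delta)$ is independent of the earlier iterations, with mean zero and variance $\gamma^2s^2/(m\lambda)^2=2\delta$.

Let $V(z)=\cosh(\alpha z/2)$. Suppose $\varphi''$ is locally Lipschitz and $|\varphi'|,|\varphi''|,|\varphi'''|=O(V)$ almost everywhere. Taylor's theorem gives
$$\mathbb E\varphi(z_t)-\mathbb E\varphi(z_{t-1})=\delta\,\mathbb E\big[(\varphi''-f'\varphi')(z_{t-1})\big]+O(\delta^{3/2})\,\mathbb EV(z_{t-1}). \tag{26}$$

First take $\varphi=V$. We have $f'V'\ge0$ everywhere, and $f'V'\ge\frac{\alpha^2}2(V-1)$ for $|z|\ge1$. So $V''-f'V'\le\alpha^2-\alpha^2V/4$. For small $\delta$, (26) gives
$$\mathbb EV(z_t)\le(1-\delta\alpha^2/8)\,\mathbb EV(z_{t-1})+\delta\alpha^2 .$$
Thus $\mathbb EV(z_t)\le8$ for all $t$.

Next take $\varphi(0)=0$ and
$$\varphi'(z)=\begin{cases}1-z,&z\le-3,\\ \big(7+(z+2)^2\big)/2,&-3\le z\le-1,\\ z+5,&z\ge-1.\end{cases}$$
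On the first interval, $\varphi''-f'\varphi'=|z|$. On the second it is at least $5/2$, and on the third it is at least $1-\alpha(z+5)$. In all three cases,
$$\varphi''-f'\varphi'\ge1-\alpha(z+5).$$
Sum (26) over $t$ and divide by $\delta T$. Since $\mathbb E|\varphi(z_T)|=O(\mathbb EV(z_T))=O(1)$, we get
$$\frac\alpha T\sum_{t=1}^T\mathbb Ez_{t-1}\ge1-5\alpha-o(1).$$
This proves (25).

Finally, $f(z)\ge\alpha z-\alpha^2/2$. By (25), the second coordinate contributes at least $\theta(1-5\alpha-\alpha^2/2-o(1))$ to the expected error. Add (24). Since $\alpha$ was arbitrary, the lemma follows. □

## C PROOF OF COROLLARY 1

**The function $q$.** For lags in $\{1,2\}$, (4) gives $q(h)\asymp h$. If all lags equal $a$, then $u_n$ is the indicator that $a$ divides $n$, so $q(h)=\lceil h\rceil$.

For uniform lags on $\{1,\dots,b\}$ with $b=2a-1$, we have $u_n=b^{-1}(1+1/b)^{n-1}\le3/b$ for $1\le n\le b$. Each later term is the average of the preceding $b$ terms, so it obeys the same bound. Hence $q(h)\le1+6h/b$. The matching lower bound is in (4).

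For lags $a$ and $a+1$ with equal weights, let $S_i$ and $S_i'$ be the positions of two independent walks after $i$ steps. Then
$$\Pr(S_i-S_i'=n)=4^{-i}\binom{2i}{i+n}.$$
This is nonincreasing in $n\ge0$, and has order $(i+1)^{-1/2}$ at $n=0$.

Let $N=N(h)$ and $I=\lceil N/a\rceil$. We have $h\le U(N)\le I$. Also $N\le2h(a+1)$ by (3) and (4), so $I\le5h$.

At least $I/2$ indices $i\ge0$ satisfy $i(a+1)<N$. Summing $\Pr(S_i=S'_i)$ over them gives $q(h)\gtrsim\sqrt h$, and (4) gives $q(h)\gtrsim h/a$. In the other direction,
$$q(h)\le2\sum_{i<I}\sum_{i'\ge i}\Pr(S_i=S'_{i'})=2\sum_{i<I}\sum_{n\ge0}\Pr(S_i-S_i'=n)\,u_n .$$
Any $a$ consecutive terms of $u$ sum to at most one. By monotonicity, the inner sum is at most $\Pr(S_i=S_i')+1/a$. Hence $q(h)\lesssim\sqrt h+h/a$.

**Tuning.** From (5),
$$\Psi\asymp\frac{D^2}{\gamma R}+\min\{\gamma,L\gamma^2\}\,\kappa^2+\gamma s^2\,\frac{q(h)}h,\qquad\frac1h=\min\{1,L\gamma\}.$$
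For a bounded number of nonnegative nondecreasing functions $\phi_i$,
$$\inf_{\gamma\le\tau/(4L)}\Big[\frac{D^2}{\gamma R}+\sum_i\phi_i(\gamma)\Big]\asymp\frac{LD^2}{\tau R}+\sum_i\inf_{\gamma>0}\Big[\frac{D^2}{\gamma R}+\phi_i(\gamma)\Big].$$
The lower bound holds term by term. For the upper bound, take the smallest among $\tau/(4L)$ and near-minimizers of the separate problems.

The constraint on $\gamma$ and the $\kappa$ term give $\Phi(R)$. The noise terms are sums and minima of the following functions, whose infima are elementary.

| $\phi(\gamma)$ | Order of $\inf_\gamma\,[D^2/(\gamma R)+\phi(\gamma)]$ |
|---|---|
| $\gamma s^2/a$ | $sD/\sqrt{aR}\asymp sD/\sqrt T$ |
| $\gamma s^2$ | $sD/\sqrt R$ |
| $L^{1/2}\gamma^{3/2}s^2$ | $(Ls^4D^6)^{1/5}/R^{3/5}$ |
| $L\gamma^2s^2$ | $(Ls^2D^4)^{1/3}/R^{2/3}$ |

Substituting the four orders of $q$ gives the four rows of Corollary 1. □
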